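# Sample-Efficient Non-Concave Utility Reinforcement Learning with Linear Function Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

Many objectives in reinforcement learning (RL) are nonlinear functions of the occupancy measure. Lin, Magd and Vaswani (2026) showed that in linear MDPs such a utility can be optimized with a sample complexity independent of the number of states, provided it is Lipschitz, smooth, concave and coordinate-separable. We show that neither concavity nor separability is needed. For every $G$-Lipschitz, $L$-smooth utility in a linear MDP of dimension $d$ and horizon $H$, our algorithm finds a *globally* $\epsilon$-optimal policy from
$$\widetilde{\mathcal O}\Big(\frac{d^3H^4}{\epsilon^2}\Big(G^2+\min\Big\{L^2,\frac{HG^2L}{\epsilon}\Big\}\Big)\Big)$$
trajectories. It uses no policy class, model class, next-state features or coverage assumption, and the bound has no dependence on the number of states, not even a logarithmic one. We prove a lower bound that matches it up to logarithms for constant $d$ and $H$. In particular, when $L\gg G$, the minimax rate changes from $\epsilon^{-3}$ to $\epsilon^{-2}$ at $\epsilon\approx G^2/L$. The guarantee is statistical: the problem is NP-hard, and our algorithm does not run in polynomial time.

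## 1 Introduction

Imitation, exploration and risk control are naturally expressed through a utility of the state-action occupancy measure (Hazan et al., 2019; Zahavy et al., 2021). Large state spaces make such objectives difficult to learn. In a linear MDP (Jin et al., 2020), every next state has its own unknown coefficient vector. Occupancy measures therefore cannot be estimated in total variation without a sample size that grows with the number of states.

Lin et al. (2026) recently overcame this obstacle for smooth concave utilities. Their analysis depends on two structural properties. Concavity bounds the suboptimality of a policy by a value gap under one reward, the gradient of the utility. Coordinate separability makes that gradient recoverable from entrywise occupancy estimates.

Simple objectives, such as a variance penalty or a pairwise interaction within a population, have neither property. For non-concave utilities, policy gradient analyses give only stationary points (Barakat et al., 2023). Global guarantees have been obtained when the occupancy measure itself is learnable, through known next-state features (Huang et al., 2023) or a small model class (Huang et al., 2024). Linear MDPs supply neither. This leads us to ask:

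> *Is concavity needed for sample-efficient learning in linear MDPs, and what is the sample complexity without it?*

We show that it is not needed, and we determine the dependence on the accuracy and on both regularity constants.

**Contribution 1.** In Section 3, we give a substitute for concavity. The gradient of any smooth utility at a distribution $\nu$ is, up to a small error, a sum of averages of *tests*. Each test is named by $2^j$ samples from $\nu$ and has size proportional to $2^{-j/2}$. Two distributions therefore have similar utility whenever they agree on the tests named by their own supports.

**Contribution 2.** In Section 4, we develop library selection and matching (`LSM`). It collects a library of states, maximizes the utility over the distributions on the library that no test refutes, and then imitates the maximizer. It achieves the bound in the abstract. We know of no earlier global guarantee for general smooth utilities in linear MDPs that is independent of the number of states. Even for concave separable utilities, it reduces the $d^8L^2$ factor of Lin et al. (2026) to $d^3L^2$ and removes their policy class and projection error, at the price of computational efficiency.

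**Contribution 3.** In Section 5, we prove a lower bound of $\Omega\big((G^2+\min\{L^2,G^2L/\epsilon\})/\epsilon^2\big)$ with two actions, $H=2$ and $d\le2$. Both regimes of the upper bound are thus unavoidable.

## 2 Preliminaries

This section fixes the model and the goal. Appendix A discusses related work and the sources of our techniques.

### 2.1 Linear MDPs

Let $\mathcal S$ and $\mathcal A$ be finite, with $\mathcal X=\mathcal S\times\mathcal A$ and $A=|\mathcal A|$. An episode starts from $s_1\sim\rho$ and visits $x_h=(s_h,a_h)$ for $h\in[H]$. A *policy* is a Markov policy or a finite mixture of them, drawn once per episode. We write $\mu_h^\pi\in\Delta(\mathcal X)$ for the law of $x_h$, and $\mu^\pi_h(E)=\Pr[s_h\in E]$ for $E\subseteq\mathcal S$. For $r=(r_h)_h$, let $\langle r,\mu\rangle=\sum_h\langle r_h,\mu_h\rangle$. The point mass at $x$ is $e_x$, and $\operatorname{Clip}(y,B)$ is the projection of $y$ onto $[-B,B]$.

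**Definition 2.1 (Linear MDP).** There are known features $\phi:\mathcal X\to\mathbb R^d$ and unknown maps $T_h:\mathcal S\to\mathbb R^d$ with $P_h(s'\mid x)=\phi(x)^\top T_h(s')$. For a known $C\ge1$, they satisfy $\|\phi(x)\|_2\le1$ and $\|\sum_sT_h(s)g(s)\|_2\le C\|g\|_\infty$ for all $g:\mathcal S\to\mathbb R$.

After rescaling, this contains the model of Lin et al. (2026). The constant $C$ enters our bounds only logarithmically. We also allow $\rho$ to be unknown. To treat it like any other transition, we add a step $0$ with a single pair $x_0$, a unit feature $\phi(x_0)$, and $T_0(s)=\rho(s)\phi(x_0)$.

### 2.2 Non-Concave Utility Reinforcement Learning

The objective is $F(\mu^\pi)=\sum_{h=1}^Hf_h(\mu_h^\pi)$ for known differentiable functions $f_h$. We make one assumption on them.

**Assumption 2.1 (Lipschitzness and Smoothness).** For all $h$ and $\nu,\nu'\in\Delta(\mathcal X)$, we have $\|\nabla f_h(\nu)\|_\infty\le G$ and $\|\nabla f_h(\nu)-\nabla f_h(\nu')\|_\infty\le L\|\nu-\nu'\|_1$.

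**Example 2.1 (Variance Penalty).** For $r:\mathcal X\to[0,1]$ and $\lambda>0$, the utility $\mathbb E_\mu[r]-\lambda\operatorname{Var}_\mu(r)$ has $G=1+2\lambda$ and $L=2\lambda$. It is convex in $\mu$.

**Example 2.2 (Pairwise Interaction).** For any $W:\mathcal X^2\to[-1,1]$, the utility $\sum_{x,x'}W(x,x')\mu(x)\mu(x')$ has $G=L=2$.

Example 2.2 contains Max-Cut. Take $H=1$ and two actions, let $\rho$ be uniform on the vertices of a graph, and let $W$ indicate adjacent states with different actions. Accuracy $\epsilon=|\mathcal S|^{-2}$ then yields a maximum cut. Polynomial running time is therefore impossible in general unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

### 2.3 Learning Objective

Let $\pi^\star$ maximize $F(\mu^\pi)$ over all policies, and let $\operatorname{Sub\text{-}Opt}(\pi)=F(\mu^{\pi^\star})-F(\mu^\pi)$. We count the trajectories needed to output a policy with $\operatorname{Sub\text{-}Opt}\le\epsilon$ with probability $1-\delta$. Given a batch size $K$, we set
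$$\iota=10\log(2KHAdC/\delta),\qquad J=\lceil\log_2K\rceil .$$
Then $\iota\ge6$ and $J+1\le\min\{K,\iota\}$. The notation $\mathcal O$ hides absolute constants, and $\widetilde{\mathcal O}$ also hides powers of $\iota$.

## 3 A Generic Framework for Non-Concave Utilities

We describe a utility by a family of linear tests that together detect any change in its value.

**Definition 3.1 (Expansion).** A $(\gamma,\zeta)$-expansion of $f$ is a family of *tests* $D_{j,\mathbf y}:\mathcal X\to[-2^{-j/2},2^{-j/2}]$, indexed by $0\le j\le J$ and $\mathbf y\in\mathcal X^{2^j}$, with the following property. For all $\mu,\mu'\in\Delta(\mathcal X)$, some $\nu$ on the segment between them satisfies
$$\Big|f(\mu')-f(\mu)-\gamma\sum_{j=0}^J\mathbb E_{\mathbf y\sim\nu^{\otimes2^j}}\langle D_{j,\mathbf y},\mu'-\mu\rangle\Big|\le\zeta .$$

**Proposition 3.1 (Two Expansions).** *Under Assumption 2.1, each $f_h$ has explicit expansions with*

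*(a) $\gamma=27(G+L)\sqrt\iota$ and $\zeta=\gamma/\sqrt K$;*

*(b) $\gamma=2G\sqrt m$ and $\zeta=4L/m$, for any $m\in\{1,2,4,\dots,2^J\}$.*

**Reward Classes.** Fix a $(\gamma,\zeta)$-expansion $(D_{h,j,\mathbf y})$ of each $f_h$. For a weight function $w:\mathcal X\to[0,\infty)$ of total mass at least one, let $\mathcal R_h(w)$ consist of the functions
$$r=\sum_{j=0}^J\mathbb E_{(\sigma,\mathbf y)\sim\lambda_j}[\sigma D_{h,j,\mathbf y}],\qquad \lambda_j\in\Delta\big(\{\pm1\}\times\mathcal X^{2^j}\big),\quad\lambda_j(\sigma,\mathbf y)\le\prod_iw(y_i).$$
This class is convex, compact and symmetric. It grows with $w$, and its members satisfy $\|r\|_\infty\le4$. Define the seminorm $\|\xi\|_{h,w}=\max_{r\in\mathcal R_h(w)}\langle r,\xi\rangle$. Taking $\sigma=1$ and $\mathbf y\sim\nu^{\otimes 2^j}$ in Definition 3.1 gives
$$|f_h(\mu)-f_h(\mu')|\le\gamma\|\mu-\mu'\|_{h,w}+\zeta\qquad\text{whenever }\mu,\mu'\le w\text{ pointwise.}\tag{1}$$

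**Sketches.** These rewards have short approximate descriptions. For $0\le\ell\le J$, a *level-$\ell$ sketch* $\theta$ lists $2^{\ell-j}$ signed tuples $(\sigma_{j,i},\mathbf y_{j,i})\in\{\pm1\}\times\mathcal X^{2^j}$ for each $j\le\ell$. It contains $m_\ell=(\ell+1)2^\ell\le\iota2^\ell$ elements of $\mathcal X$ and at most $m_\ell$ signs. It defines the function
$$r_\theta=\sum_{j\le\ell}2^{j-\ell}\sum_i\sigma_{j,i}D_{h,j,\mathbf y_{j,i}} .$$
A *random sketch of $r\in\mathcal R_h(w)$* draws its tuples independently from the $\lambda_j$. It equals a given $\theta$ with probability at most $w(\theta)$, defined as the product of $w$ over the $m_\ell$ elements of $\theta$.

**Lemma 3.1 (Sketching).** *Let $\eta_\ell=2\iota2^{-\ell/2}$. For every $r\in\mathcal R_h(w)$ and $x\in\mathcal X$, a random level-$\ell$ sketch of $r$ satisfies $\Pr[|r_\theta(x)-r(x)|>\eta_\ell]\le2e^{-\iota}$.*

Accuracy $\eta$ thus costs about $\eta^{-2}$ points, which is the largest growth that still permits a $K^{-1/2}$ rate up to logarithms. Appendix B proves both statements of this section.

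## 4 Global Optimization in Linear MDPs

### 4.1 Algorithm Design

For a sufficiently large absolute constant $c_0$, set
$$\alpha=c_0d\iota^3,\qquad\varepsilon_0=6\alpha H\sqrt{d\iota/K},\qquad\varepsilon_1=18\iota^3\varepsilon_0 .$$

**Optimistic Value Iteration.** The routine `OVI`$(r,\mathcal D)$ takes rewards with $\|r_h\|_\infty\le4$ and a set $\mathcal D$ of trajectories. Write $\phi_{i,h}$ for the step-$h$ feature of trajectory $i$. With $r_0=0$, $\widehat v_H=0$ and $b_H=0$, it computes backward in $h$
$$\Gamma_h=C^{-2}I+\sum_i\phi_{i,h}\phi_{i,h}^\top,\quad\widehat v_h=\Gamma_h^{-1}\sum_i\phi_{i,h}V_{h+1}(s_{i,h+1}),\quad b_h=\alpha\|\phi\|_{\Gamma_h^{-1}}\qquad(0\le h<H),$$
$$Q_h=\operatorname{Clip}\Big(\frac{r_h}{4H}+\phi^\top\widehat v_h+2b_h,\,1\Big),\qquad V_h(s)=\max_aQ_h(s,a)\qquad(0\le h\le H).$$
It returns the greedy policy $\pi^r$ and the value $\operatorname{Val}(r)=4HQ_0(x_0)$.

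**Exploration.** The routine `Explore` collects $K$ trajectories. Its $k$th policy is the output of `OVI` with zero reward on the preceding $k-1$ trajectories, so only the bonus drives it.

**Library Tests.** Given a *library* $\mathcal L_h\subseteq\mathcal X$, let $\mathcal T_{h,j}=\{\pm D_{h,j,\mathbf y}:\mathbf y\in\mathcal L_h^{2^j}\}$, $\mathcal R_h=\mathcal R_h(\mathbf 1_{\mathcal L_h})$ and $\mathcal R=\prod_h\mathcal R_h$. The corresponding seminorm is
$$\|\xi\|_h=\sum_{j=0}^J\max_{D\in\mathcal T_{h,j}}\langle D,\xi\rangle .$$

> **Algorithm 1: Library Selection and Matching (`LSM`)**
>
> 1. **Library.** Run `Explore`, and let $\pi_1,\dots,\pi_K$ be its policies. Execute each $\pi_k$ once more and record its states $z_{k,h}$. Set $\mathcal L_h=\{z_{1,h},\dots,z_{K,h}\}\times\mathcal A$.
> 2. **Values.** Run `Explore` again from scratch to obtain a dataset $\mathcal D$. From now on, $\pi^r$ and $\operatorname{Val}(r)$ denote the outputs of `OVI`$(r,\mathcal D)$.
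> 3. **Selection.** Let $\widehat\mu$ maximize $F$ over
> $$\mathcal K=\Big\{\mu\in\prod\nolimits_h\Delta(\mathcal L_h):\ \langle r,\mu\rangle\le\operatorname{Val}(r)+H\varepsilon_1\ \text{ for all }r\in\mathcal R\Big\}.$$
> If $\mathcal K$ is empty, take any $\widehat\mu\in\prod_h\Delta(\mathcal L_h)$.
> 4. **Matching.** For each $(h,j)$, run exponential weights on $\mathcal T_{h,j}$ with rate $2^j\sqrt{\iota/(2K)}$. In round $k\in[K]$, let $r_{k,h,j}$ be its weighted average of tests, and set $r_{k,h}=\sum_jr_{k,h,j}$. Execute $\pi^{r_k}$, observe $(x_{k,h})_h$, and give each $D\in\mathcal T_{h,j}$ the gain $\langle D,\widehat\mu_h\rangle-D(x_{k,h})$.
> 5. **Return** the uniform mixture $\overline\pi$ of $\pi^{r_1},\dots,\pi^{r_K}$.

`LSM` uses $4K$ trajectories and never enumerates $\mathcal S$. It does handle exponentially many tests and solve a non-concave program.

### 4.2 Sample Complexity

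**Theorem 4.1 (Sample Complexity of `LSM`).** *In any linear MDP, `LSM` run with $(\gamma,\zeta)$-expansions satisfies, with probability at least $1-\delta$,*
$$\operatorname{Sub\text{-}Opt}(\overline\pi)\le5H\gamma\varepsilon_1+3H\zeta=\widetilde{\mathcal O}\big(\gamma H^2\sqrt{d^3/K}\big)+3H\zeta .$$
*Under Assumption 2.1, for every $0<\epsilon\le HG$, one of the expansions in Proposition 3.1 makes $\overline\pi$ $\epsilon$-optimal with*
$$4K=\widetilde{\mathcal O}\Big(\frac{d^3H^4}{\epsilon^2}\Big(G^2+\min\Big\{L^2,\frac{HG^2L}\epsilon\Big\}\Big)\Big).$$

For concave separable utilities, Lin et al. (2026) use $\widetilde{\mathcal O}(H^4(G^2d+L^2d^6)(d^2+d_\Pi)/\epsilon^2)$ trajectories, where $d_\Pi$ is the dimension of a policy class, and incur an additional projection error. Unlike `LSM`, their method is computationally efficient and also controls the regret of the executed policies.

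### 4.3 Proof of Theorem 4.1

The difficulty is that $\widehat\mu$ is the maximizer of a very large search and may overfit the library. We show that it can nevertheless be realized.

**The Good Event.** Let $\mathcal E$ be the intersection of the following events.

- $\mathcal E_{\mathrm L}$: for every policy $\pi$ and step $h$, there is $\widetilde\mu_h^\pi\in\Delta(\mathcal L_h)$ with
$$\|\mu_h^\pi-\widetilde\mu_h^\pi\|_h\le\varepsilon_1\qquad\text{and}\qquad|f_h(\mu_h^\pi)-f_h(\widetilde\mu_h^\pi)|\le\gamma\varepsilon_1+\zeta .$$
- $\mathcal E_{\mathrm V}$: for every $r\in\mathcal R$,
$$\max_\pi\langle r,\mu^\pi\rangle\le\operatorname{Val}(r)\le\langle r,\mu^{\pi^r}\rangle+12H\varepsilon_0 .$$
- $\mathcal E_{\mathrm M}$: the matching step achieves
$$\sum_h\|\widehat\mu_h-\mu_h^{\overline\pi}\|_h\le\frac1K\sum_k\langle r_k,\widehat\mu-\mu^{\pi^{r_k}}\rangle+\frac{7H\iota^{3/2}}{\sqrt K}.$$

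Appendix C shows that these fail with probability at most $\delta/2$, $\delta/4$ and $\delta/4$, respectively. The central one is $\mathcal E_{\mathrm L}$, which gives all policies at once a nonnegative proxy on the library. The learner never computes these proxies. We now work on $\mathcal E$.

**Suboptimality Decomposition.** Write
$$\operatorname{Sub\text{-}Opt}(\overline\pi)=\underbrace{F(\mu^{\pi^\star})-F(\widehat\mu)}_{\text{(I)}}+\underbrace{F(\widehat\mu)-F(\widetilde\mu^{\overline\pi})}_{\text{(II)}}+\underbrace{F(\widetilde\mu^{\overline\pi})-F(\mu^{\overline\pi})}_{\text{(III)}} .$$

**Bounding Term (I).** For $r\in\mathcal R$, we have $\langle r,\widetilde\mu^{\pi^\star}\rangle\le\langle r,\mu^{\pi^\star}\rangle+H\varepsilon_1\le\operatorname{Val}(r)+H\varepsilon_1$. Hence $\widetilde\mu^{\pi^\star}\in\mathcal K$ and $F(\widehat\mu)\ge F(\widetilde\mu^{\pi^\star})$. This gives $\text{(I)}\le H(\gamma\varepsilon_1+\zeta)$.

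**Bounding Terms (II) and (III).** Since $\widehat\mu\in\mathcal K$ and $r_k\in\mathcal R$, the event $\mathcal E_{\mathrm V}$ gives $\langle r_k,\widehat\mu-\mu^{\pi^{r_k}}\rangle\le H\varepsilon_1+12H\varepsilon_0$. Then $\mathcal E_{\mathrm M}$ gives $\sum_h\|\widehat\mu_h-\mu_h^{\overline\pi}\|_h\le2H\varepsilon_1$. By $\mathcal E_{\mathrm L}$ and the triangle inequality,
$$\sum_h\|\widehat\mu_h-\widetilde\mu_h^{\overline\pi}\|_h\le3H\varepsilon_1 .$$
Both distributions in this display are supported on the library, so (1) applies with $w=\mathbf 1_{\mathcal L_h}$. Thus $\text{(II)}\le3H\gamma\varepsilon_1+H\zeta$. Finally, $\mathcal E_{\mathrm L}$ gives $\text{(III)}\le H(\gamma\varepsilon_1+\zeta)$.

**Putting Everything Together.** The three bounds sum to the first claim. With expansion (a), $K=\widetilde{\mathcal O}(d^3H^4(G+L)^2/\epsilon^2)$ suffices.

With expansion (b), let $m\ge1$ be the smallest power of two that is at least $24HL/\epsilon$, so that $3H\zeta\le\epsilon/2$. Then $K=\widetilde{\mathcal O}(d^3H^4G^2m/\epsilon^2)$ suffices. We may take $K\ge m$ within this bound because $\epsilon\le HG$. Since $m\le1+48HL/\epsilon$, the better of the two choices proves the second claim. $\square$

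## 5 A Matching Lower Bound

### 5.1 Sample Complexity

**Theorem 5.1 (Lower Bound).** *Let $G>0$, $L\ge0$ and $0<\epsilon\le10^{-4}G$. There are a utility satisfying Assumption 2.1 and a family of linear MDPs, with $d,C\le2$, $H=A=2$ and common known $\phi$ and $\rho$, for which the following holds. If an algorithm uses $K$ trajectories and returns an $\epsilon$-optimal policy with probability at least $3/4$ on every member, then*
$$K=\Omega\Big(\frac1{\epsilon^2}\Big(G^2+\min\Big\{L^2,\frac{G^2L}\epsilon\Big\}\Big)\Big).$$

### 5.2 Proof of Theorem 5.1

We take a fixed initial state and $f_1=0$.

If $L<1000G$, it suffices to prove $K=\Omega(G^2/\epsilon^2)$. Let the two first actions have orthonormal features and reach a state of reward $G$ with probabilities $1/2$ and $1/2\pm3\epsilon/G$. Otherwise they reach a state of reward zero. An $\epsilon$-optimal policy plays the better action with probability at least $2/3$. It therefore reveals the sign of a coin bias of $3\epsilon/G$, which takes $\Omega(G^2/\epsilon^2)$ samples.

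Now let $L\ge1000G$. We build a utility with exponentially many peaks, whose heights depend on the unknown transition.

**The MDPs.** Set
$$\kappa=\max\Big\{8\epsilon,\frac{G^2}L\Big\},\qquad\omega=\frac G{41\kappa},\qquad\beta=\frac{328\epsilon}G,\qquad n=\Big\lfloor\frac L{1680\kappa}\Big\rfloor .$$
Then $\omega\ge1$, $\beta\le1/20$, $n\ge32$ and $\omega\beta=8\epsilon/\kappa\le1$. By Lemma D.3, there is a code $\mathcal C\subseteq\{\pm1\}^n$ with $\log|\mathcal C|\ge n/8$ and pairwise Hamming distances at least $n/4$.

Let $\mathcal S=[n]\times\{\pm1\}$ and $\mathcal A=\{\pm1\}$. In the MDP indexed by $\sigma\in\mathcal C$, every next state is drawn from $p_\sigma(i,z)=(1+\beta z\sigma_i)/(2n)$. This is a linear MDP with $\phi\equiv1$.

**The Utility.** Let $u_i(\mu)=\sum_{z,a}a\,\mu(i,z,a)$ and $v_i(\mu)=\sum_{z,a}z\,\mu(i,z,a)$. With $\chi(y)=\sqrt{1+y^2}-1$, define
$$q_\tau=\frac1n\sum_i\chi(nu_i-\tau_i),\qquad B_\tau=(1-20q_\tau)_+^2,\qquad f_2=\kappa\sum_{\tau\in\mathcal C}B_\tau\sin(\omega\langle\tau,v\rangle).$$
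Since $\chi$ is even and convex, $\chi(y-1)+\chi(y+1)\ge2\chi(1)>0.8$. Hence
$$q_\tau+q_{\tau'}>0.2\qquad\text{for }\tau\ne\tau'.\tag{2}$$
In particular, the summands of $f_2$ have disjoint closed supports.

Because $|\chi'|\le1$ and $0\le\chi''\le1$, the function $q_\tau$ is $1$-Lipschitz and $n$-smooth. So $B_\tau\in[0,1]$ is $40$-Lipschitz and $(800+40n)$-smooth. By the product rule, each summand of $f_2$ has Lipschitz constant at most $41\kappa\omega=G$ and smoothness constant at most $\kappa(840n+81\omega^2)\le L$. Locally $f_2$ equals a single summand, so it satisfies Assumption 2.1.

**Near-Optimal Policies Reveal $\sigma$.** In MDP $\sigma$, every policy has $v=\beta\sigma/n$ at step two. Playing $\sigma_i$ at $(i,z)$ gives $u=\sigma/n$ and utility $\kappa\sin(\omega\beta)$. If instead $q_\sigma(\mu_2^\pi)>1/20$, the utility is at most $\kappa\sin(\omega\beta/2)$, because $\langle\tau,\sigma\rangle\le n/2$ for $\tau\ne\sigma$. The difference is at least $\kappa\omega\beta/4=2\epsilon$. Every $\epsilon$-optimal policy therefore has $q_\sigma(\mu_2^\pi)\le1/20$.

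Let $\mu^0$ be the step-two occupancy that this policy would have if $s_2$ were uniform. It can be computed without knowing $\sigma$, and $\|\mu^0-\mu_2^\pi\|_1\le\beta$. Thus $q_\sigma(\mu^0)\le0.1$, which identifies $\sigma$ by (2).

**Putting Everything Together.** A trajectory contains at most two independent draws from $p_\sigma$, counting a terminal state, and $\mathrm{KL}(p_\sigma\|\mathrm{Unif})\le\beta^2$. Fano's inequality (Lemma D.3) gives $3n/32\le2K\beta^2+\log2$. Therefore
$$K\ge\frac n{32\beta^2}=\Omega\Big(\frac{G^2}{\epsilon^2}\min\Big\{\frac L\epsilon,\frac{L^2}{G^2}\Big\}\Big).$$
The minimum is at least one, so this also dominates $G^2/\epsilon^2$. $\square$

## 6 Conclusion

In linear MDPs, concavity matters for computation, but sample-efficient global optimization does not require it. For constant dimension and horizon, the minimax sample complexity over $G$-Lipschitz, $L$-smooth utilities is $(G^2+\min\{L^2,G^2L/\epsilon\})/\epsilon^2$ up to logarithms, however many states there are. We have not determined the optimal powers of $d$ and $H$. It also remains open whether the same rate can be achieved with low regret for the executed policies.

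## Appendix A: Additional Related Work

**Global Guarantees Through Occupancy Estimation.** Huang et al. (2023) estimate the occupancies of all policies in a class $\Pi$ in $\ell_1$, which handles any Lipschitz utility. They need next-state features, or a finite class containing them, and pay polynomially in $A$ and $\log|\Pi|$. Huang et al. (2024) solve mean-field control without concavity, at a cost logarithmic in the size of a realizable model class. For a cover of all linear MDPs, that logarithm grows with $|\mathcal S|$. In contrast, our library proxies may be almost singular with respect to the true occupancies.

**Dense Constraint Satisfaction.** With $H=1$ and a polynomial utility, our problem becomes that of optimizing a dense constraint satisfaction problem from sampled variables. Describing a gradient by a small labelled sample goes back to Arora et al. (1999). The $\widetilde{\mathcal O}(\epsilon^{-4})$ sampling bound of Alon et al. (2003) was recently improved to order $\epsilon^{-2}$, for Max-Cut by Bender and Krauthgamer (2026) and He (2026), and for fixed arity by Bei and Wu (2026). We claim nothing new for that case. Our results concern arbitrary smooth utilities, their sharp dependence on $G$ and $L$, and state distributions that depend on the policy and must be found by exploration.

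**Techniques.** `OVI` follows Jin et al. (2020), and exploring with the bonus as reward follows Wang et al. (2020). Sketches are a multiscale form of Maurey's empirical method (Pisier, 1981), which we combine with chaining. Lemma C.3 uses a weighted form of sample compression (Littlestone and Warmuth, 1986). The selection step is in the spirit of minimum-distance estimation (Yatracos, 1985), and the matching step adapts Syed and Schapire (2007).

## Appendix B: Deferred Proofs for Section 3

Write $\widehat\nu(\mathbf y)$ for the empirical distribution of a tuple $\mathbf y$. For independent $y_1,y_2,\ldots\sim\nu$, let $\widehat\nu_m=\widehat\nu(y_1,\dots,y_m)$.

**Lemma B.1 (Plug-in Bias).** *If $g$ is $\Lambda$-smooth on $\Delta(\mathcal X)$, then $|\mathbb Eg(\widehat\nu_m)-g(\nu)|\le2\Lambda/m$.*

*Proof.* The distributions $\nu_i=\frac1m\sum_{l\le i}e_{y_l}+(1-\frac im)\nu$ form a martingale from $\nu$ to $\widehat\nu_m$, with increments of $\ell_1$ norm at most $2/m$. In the Taylor expansion of $g(\nu_i)$ at $\nu_{i-1}$, the linear term has mean zero and the remainder has absolute value at most $2\Lambda/m^2$. Sum over $i$. $\square$

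**Lemma B.2 (Gradients From Samples).** *Let $f$ satisfy Assumption 2.1, and define $R_\nu(x)=\langle\nabla f(\nu),e_x-\nu\rangle$. For every $\nu$, $x$ and $m$,*
$$\Pr\big[|R_{\widehat\nu_m}(x)-R_\nu(x)|>11(G+L)\sqrt{\iota/m}\big]\le2e^{-\iota}.$$

*Proof.* The map $\nu\mapsto R_\nu(x)$ need not be smooth, so we replace it by a difference quotient. Let $t=m^{-1/2}$, $\nu^t=(1-t)\nu+te_x$ and $g(\nu)=(f(\nu^t)-f(\nu))/t$. Smoothness gives $|g(\nu)-R_\nu(x)|\le2Lt$ for every $\nu$. Moreover,
$$\nabla g(\nu)=\frac{\nabla f(\nu^t)-\nabla f(\nu)}t-\nabla f(\nu^t)=\frac{(1-t)\nabla f(\nu^t)-\nabla f(\nu)}t .$$
The first expression shows that $g$ is $2(G+L)$-Lipschitz, and the second that it is $(2L/t)$-smooth.

By Lemma B.1, the bias of $g(\widehat\nu_m)$ is at most $4L/\sqrt m$. Changing one sample changes $g(\widehat\nu_m)$ by at most $4(G+L)/m$. By McDiarmid's inequality, it is within $(G+L)\sqrt{8\iota/m}$ of its mean with probability at least $1-2e^{-\iota}$. The total error is at most $8L/\sqrt m+(G+L)\sqrt{8\iota/m}$. $\square$

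*Proof of Proposition 3.1.* (a) Define $D_{0,y}=R_{e_y}/\gamma$ and, for $j\ge1$,
$$D_{j,\mathbf y}=\operatorname{Clip}\Big(\frac{R_{\widehat\nu(y_1,\dots,y_{2^j})}-R_{\widehat\nu(y_1,\dots,y_{2^{j-1}})}}\gamma,\ 2^{-j/2}\Big).$$
Since $\|R_\nu\|_\infty\le2G$, all tests have the required size.

Fix $\nu$ and $x$, and index the tests by the prefixes of one i.i.d. sequence from $\nu$. With probability at least $1-2Ke^{-\iota}$, the deviation bound of Lemma B.2 holds for all $m\in\{1,2,4,\dots,2^J\}$. In that case no clipping occurs at $x$, because $11(1+\sqrt2)<27$. The sum then telescopes, and
$$\Big|\gamma\sum_jD_{j,\mathbf y}(x)-R_\nu(x)\Big|\le\frac{11\gamma}{27\sqrt K}.$$
The left side is always at most $4\gamma$. Taking expectations gives $\|\gamma\sum_j\mathbb ED_{j,\mathbf y}-R_\nu\|_\infty\le\gamma/(2\sqrt K)$.

By the mean value theorem, $f(\mu')-f(\mu)=\langle R_\nu,\mu'-\mu\rangle$ for some $\nu$ on the segment. Since $\|\mu'-\mu\|_1\le2$, we obtain $\zeta=\gamma/\sqrt K$.

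(b) Let $m=2^j$ and $\bar f(\nu)=\mathbb Ef(\widehat\nu_m)$. By Lemma B.1, $|\bar f-f|\le2L/m$. Set the tests at all other levels to zero, and define
$$D_{j,\mathbf y}(x)=\frac m\gamma\big[f(\widehat\nu(x,y_2,\dots,y_m))-f(\widehat\nu(\mathbf y))\big].$$
Lipschitzness gives $|D_{j,\mathbf y}|\le2G/\gamma=2^{-j/2}$. The function $\bar f$ is a polynomial with a symmetric kernel. Its derivative at $\nu$ in the zero-sum direction $\mu'-\mu$ is therefore exactly $\gamma\,\mathbb E_{\mathbf y\sim\nu^{\otimes m}}\langle D_{j,\mathbf y},\mu'-\mu\rangle$. Apply the mean value theorem to $\bar f$. $\square$

*Proof of Lemma 3.1.* Omitting the levels $j>\ell$ causes a bias of at most $2.5\cdot2^{-\ell/2}$. The value $r_\theta(x)$ is a sum of independent terms, of which $2^{\ell-j}$ are bounded by $2^{j-\ell}2^{-j/2}$ for each $j\le\ell$. The squares of these bounds sum to $(\ell+1)2^{-\ell}\le\iota2^{-\ell}$. By Hoeffding's inequality, the deviation from the mean is at most $\sqrt2\,\iota2^{-\ell/2}$ with probability at least $1-2e^{-\iota}$. Finally, $2.5+\sqrt2\,\iota\le2\iota$. $\square$

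## Appendix C: Deferred Proofs for Section 4

### C.1 Exploration and Value Estimation

Consider one run of `Explore`, with libraries of at most $K$ states per step fixed beforehand. For the second run, these are the libraries from Step 1. For the first run, any nonempty libraries will do, since $0\in\mathcal R_h$.

**Lemma C.1 (Uniform Regression).** *With probability at least $1-HKe^{-\iota}$, for every prefix $\mathcal D'$ of the data and every $r\in\mathcal R$, the quantities computed by `OVI`$(r,\mathcal D')$ satisfy $|\phi^\top\widehat v_h-P_hV_{h+1}|\le b_h$ for all $0\le h<H$.*

*Proof.* Fix $h$. For a given prefix, define the seminorm
$$\Xi(V)=\Big\|\sum_i\phi_{i,h}\big(V(s_{i,h+1})-P_hV(x_{i,h})\big)\Big\|_{\Gamma_h^{-1}} .$$
We have $P_hV_{h+1}=\phi^\top v^\star$ with $\|v^\star\|_2\le C$. The normal equations give
$$\|\widehat v_h-v^\star\|_{\Gamma_h}\le\Xi(V_{h+1})+C^{-2}\|v^\star\|_{\Gamma_h^{-1}}\le\Xi(V_{h+1})+1.$$
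By Cauchy–Schwarz, it suffices to show $\Xi(V_{h+1})\le\alpha-1$.

**The function class.** Every possible $V_{h+1}$ has the form
$$V[r,g](s)=\max_a\operatorname{Clip}\Big(\frac{r(s,a)}{4H}+g(s,a),1\Big),\qquad r\in\mathcal R_{h+1},\quad g=\phi^\top v+\|\phi\|_M .$$
Here $0\preceq M\preceq4\alpha^2C^2I$. Comparing the ridge objective with its value at zero gives $\|v\|_2\le C\sqrt K$. Cover $v$ to accuracy $1/(2K)$ and $M$ to Frobenius accuracy $1/(4K^2)$. This yields a fixed sup-norm $1/K$-cover $\mathcal G$ of the functions $g$, with $\log|\mathcal G|=\mathcal O(d^2(\iota+\log\alpha))$.

**Chaining.** Given $(r,g)$, let $g'\in\mathcal G$ approximate $g$. Let $\theta_\ell$ be a random level-$\ell$ sketch of $r$, and put $V^\ell=V[r_{\theta_\ell},g']$. Define
$$Z_0=V^0,\qquad Z_\ell=\operatorname{Clip}(V^\ell-V^{\ell-1},\eta_\ell)\quad(1\le\ell\le J).$$
Fix a state $s$. By Lemma 3.1, with probability at least $1-2AKe^{-\iota}$, each $r_{\theta_\ell}$ is within $\eta_\ell$ of $r$ at all pairs $(s,a)$. Then no increment is clipped at $s$, because $(\eta_\ell+\eta_{\ell-1})/4\le\eta_\ell$. Hence $|V[r,g](s)-\sum_\ell Z_\ell(s)|\le\eta_J+1/K$. This difference is always at most $1+8\iota$. Averaging over the sketches gives
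$$\Big\|V[r,g]-\sum_\ell\mathbb EZ_\ell\Big\|_\infty=\mathcal O(\iota/\sqrt K).\tag{3}$$

**Concentration.** There are at most $(2KA)^{m_\ell}\le e^{\iota^22^\ell}$ level-$\ell$ sketches on the library. So $Z_\ell$ lies in a fixed set of at most $|\mathcal G|e^{2\iota^22^\ell}$ functions, each bounded by $\eta_\ell$. Apply Lemma D.1 and a union bound. Except with probability $e^{-\iota}$ for each $(h,\ell)$, all these functions satisfy, on every prefix,
$$\Xi(Z_\ell)=\mathcal O\big(\eta_\ell(d\sqrt{\iota+\log\alpha}+\iota2^{\ell/2})\big).$$
By convexity, the same bound holds for $\mathbb EZ_\ell$. The remainder in (3) contributes $\mathcal O(\iota)$, since $\Xi(V)\le2\sqrt K\|V\|_\infty$. Summing over $\ell$,
$$\Xi(V[r,g])=\mathcal O\big(d\iota\sqrt{\iota+\log\alpha}+\iota^3\big).$$
This is at most $\alpha-1$ when $c_0$ is large enough. $\square$

**Lemma C.2 (Planning and Coverage).** *Let $\pi_1,\dots,\pi_K$ be the policies of the run, and let $N_h(E)=\sum_k\mu_h^{\pi_k}(E)$. With probability at least $1-\delta/4$:*

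*(a) `OVI` on the full dataset satisfies the inequalities defining $\mathcal E_{\mathrm V}$;*

*(b) $\mu_h^\pi(E)\le\varepsilon_0\sqrt{1+N_h(E)}$ for all policies $\pi$, all $h\in[H]$ and all $E\subseteq\mathcal S$.*

*Proof.* On the event of Lemma C.1, every call to `OVI` with a reward in $\mathcal R$ satisfies, for $h<H$,
$$\operatorname{Clip}\Big(\frac{r_h}{4H}+P_hV_{h+1}+b_h,1\Big)\le Q_h\le\operatorname{Clip}\Big(\frac{r_h}{4H}+P_hV_{h+1}+3b_h,1\Big).\tag{4}$$
With $b_h$ computed from the full dataset, define
$$U_H=0,\qquad U_h(s)=\max_a\min\{1,b_h(s,a)+P_hU_{h+1}(s,a)\}.$$

**Bounding $U_0$.** Let the superscript $k$ refer to round $k$ of `Explore`. Since $b_h^k\ge b_h$, induction in (4) gives $V_h^k\ge U_h\ge0$. It then also gives $Q_h^k\le\min\{1,3b_h^k\}+P_hV_{h+1}^k$. Unrolling along $\pi_k$,
$$KU_0\le\sum_k\sum_{h=0}^{H-1}\mathbb E_{\pi_k}\min\{1,3b_h^k(x_h)\}\le3\alpha H\sqrt{2dK\iota}+H\sqrt{2K\iota}\le K\varepsilon_0 .$$
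The middle step uses Azuma's inequality, which fails with probability at most $e^{-\iota}$. It then uses Cauchy–Schwarz and the potential bound of Lemma D.1.

**Part (a).** Under the reward $r/(4H)$, all true values lie in $[-1,1]$. By induction in (4), $Q_h$ dominates the optimal action value, which gives the first inequality. The argument of the upper clip in (4) is consequently at least $-1$. For $\pi=\pi^r$, it follows that
$$Q_h-Q_h^\pi\le\min\{2,\,3b_h+P_h(V_{h+1}-V_{h+1}^\pi)\}.$$
A second induction gives $V_h-V_h^\pi\le3U_h$. Multiplying by $4H$ at $h=0$ gives the second inequality.

**Part (b).** Let $t_E=\sum_{s\in E}T_{h-1}(s)$. Then $\|t_E\|_2\le C$ and $\phi^\top t_E=P_{h-1}(E\mid\cdot)\in[0,1]$. The set of vectors $t_E$ has an internal $1/K$-cover of size at most $(1+2CK)^d\le e^{d\iota}$.

For fixed $E$, the variable $Y_k=\phi_{k,h-1}^\top t_E$ has conditional mean $\mu_h^{\pi_k}(E)$ given the earlier episodes. Since $e^y\le1+2y$ on $[0,1]$, we have $\mathbb E\exp(\sum_kY_k-2N_h(E))\le1$. Apply Markov's inequality on the cover and then approximate. Except with probability $e^{-\iota}$ for each $h$, all sets $E$ satisfy $\sum_kY_k\le2N_h(E)+2d\iota+3$. Therefore
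$$\|t_E\|_{\Gamma_{h-1}}^2\le1+\sum_kY_k\le\alpha^2(1+N_h(E)).$$
Cauchy–Schwarz now gives $P_{h-1}(E\mid x)\le\sqrt{1+N_h(E)}\,\min\{1,b_{h-1}(x)\}$. By the definition of $U$, every policy has $\mathbb E_\pi\min\{1,b_{h-1}(x_{h-1})\}\le U_0\le\varepsilon_0$. This proves (b).

The total failure probability is at most $3HKe^{-\iota}\le\delta/4$. $\square$

Applying part (a) to the second run, conditionally on Step 1, shows that $\Pr[\mathcal E_{\mathrm V}]\ge1-\delta/4$.

### C.2 The Library

**Lemma C.3 (Library Proxies).** $\Pr[\mathcal E_{\mathrm L}]\ge1-\delta/2$.

*Proof.* Condition on a first run of `Explore` for which Lemma C.2(b) holds. Fix $h$, and write $z_k=z_{k,h}$ and $N=N_h$. The $z_k$ are independent, and $\sum_k\Pr[z_k\in E]=N(E)$. Define
$$w=\sum_{k=0}^Kw_k,\qquad w_0(s,a)=\|T_{h-1}(s)\|_1,\qquad w_k(s,a)=\mathbf 1\{s=z_k\}\quad(k\ge1).$$
This weight dominates $\mathbf 1_{\mathcal L_h}$ and every $\mu_h^\pi$. Apply Definition 2.1 to the sign pattern of each coordinate of $T_{h-1}$. This shows that $w$ has total mass at most $A(K+dC)$.

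We will prove that
$$\langle r,\mu_h^\pi\rangle\le\max_{x\in\mathcal L_h}r(x)+\varepsilon_1\qquad\text{for all }r\in\mathcal R_h(w)\text{ and all }\pi.\tag{5}$$
Given (5), the minimax theorem yields
$$\min_{\widetilde\mu\in\Delta(\mathcal L_h)}\|\mu_h^\pi-\widetilde\mu\|_{h,w}=\max_{r\in\mathcal R_h(w)}\Big[\langle r,\mu_h^\pi\rangle-\max_{\mathcal L_h}r\Big]\le\varepsilon_1 .$$
The minimizer has both properties required by $\mathcal E_{\mathrm L}$. The first follows from $\mathcal R_h\subseteq\mathcal R_h(w)$, and the second from (1).

**Weighted compression.** Fix $\ell$ and write $m=m_\ell$. A *threshold* is a multiple of $\eta_\ell$ in $[-4,4+2\eta_\ell]$. There are at most $e^\iota$ thresholds. For a level-$\ell$ sketch $\theta$ on all of $\mathcal X$ and a threshold $t$, let
$$E_{\theta,t}=\{s:\max_ar_\theta(s,a)>t\}.$$
Call $(\theta,t)$ *bad* if $N(E_{\theta,t})>3\iota m$ and no $z_k$ lies in $E_{\theta,t}$. Let $W_\ell=\sum_{(\theta,t)\text{ bad}}w(\theta)$.

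For $\theta$ with elements $y_1,\dots,y_m$, expand
$$w(\theta)=\sum_{k_1,\dots,k_m\in\{0,\dots,K\}}\ \prod_{i=1}^mw_{k_i}(y_i).$$
Each product depends on at most $m$ of the $z_k$. The remaining $z_k$ are independent of it. If $N(E_{\theta,t})>3\iota m$, they all avoid the deterministic set $E_{\theta,t}$ with probability at most $e^{m-3\iota m}$. Also, $\sum_\theta w(\theta)\le(2A(K+dC))^m$. Hence
$$\mathbb EW_\ell\le e^\iota e^{-3\iota m}\big(2eA(K+dC)\big)^m\le e^{\iota-2\iota m}\le e^{-\iota}.$$
By Markov's inequality, $W_\ell<1/2$ for all $h$ and $\ell$, except with probability $2HKe^{-\iota}\le\delta/4$. Fix libraries with this property.

**Level sets of a reward.** Take $r\in\mathcal R_h(w)$, and let
$$r^{\max}=\max_{\mathcal L_h}r,\qquad E_\ell=\{s:\max_ar(s,a)>r^{\max}+3\eta_\ell\}.$$
Choose a threshold $t\in[r^{\max}+\eta_\ell,\,r^{\max}+2\eta_\ell]$, and draw a random level-$\ell$ sketch $\theta$ of $r$. We bound three failure probabilities over $\theta$.

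- The pair $(\theta,t)$ is bad with probability at most $W_\ell<1/2$.
- By Lemma 3.1 on $\mathcal L_h$, the set $E_{\theta,t}$ contains some $z_k$ with probability at most $2KAe^{-\iota}$.
- By Lemma 3.1, each $s\in E_\ell$ lies outside $E_{\theta,t}$ with probability at most $2e^{-\iota}$. Since $N(\mathcal S)=K$, we have $N(E_\ell\setminus E_{\theta,t})>1$ with probability at most $2Ke^{-\iota}$.

These sum to less than one, so some sketch avoids all three failures. It certifies that $N(E_\ell)\le3\iota^22^\ell+1$. By Lemma C.2(b), every policy satisfies
$$\mu_h^\pi(E_\ell)\le2\iota2^{\ell/2}\varepsilon_0 .$$

**Putting Everything Together.** The set $E_0$ is empty because $3\eta_0>8$. Considering the first $\ell$ with $s\in E_\ell$, if there is one, gives
$$r(s,a)-r^{\max}\le3\eta_J+\sum_{\ell=1}^J3\eta_{\ell-1}\mathbf 1\{s\in E_\ell\}.$$
Under $\mu_h^\pi$, the right side has expectation at most $6\iota/\sqrt K+12\sqrt2\,J\iota^2\varepsilon_0\le\varepsilon_1$. This proves (5). Adding the failure probability of Lemma C.2 completes the proof. $\square$

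### C.3 Matching

**Lemma C.4 (Matching).** $\Pr[\mathcal E_{\mathrm M}]\ge1-\delta/4$.

*Proof.* Condition on Steps 1–3 and fix $(h,j)$. We have $\log|\mathcal T_{h,j}|\le\iota2^j$, and the gains are bounded in absolute value by $2\cdot2^{-j/2}$. By Lemma D.2, every $D\in\mathcal T_{h,j}$ satisfies
$$\sum_k\langle D-r_{k,h,j},\,\widehat\mu_h-e_{x_{k,h}}\rangle\le2\sqrt{2K\iota}.$$

The terms $\langle D-r_{k,h,j},\,e_{x_{k,h}}-\mu_h^{\pi^{r_k}}\rangle$ are martingale differences with conditional range at most $4\cdot2^{-j/2}$. By the Azuma–Hoeffding inequality, their sum exceeds $4\sqrt{K\iota}$ with probability at most $e^{-2\iota2^j}$. A union bound over $D$, $h$ and $j$ costs at most $HKe^{-\iota}\le\delta/4$.

Adding the two bounds and dividing by $K$ gives
$$\max_{D\in\mathcal T_{h,j}}\langle D,\widehat\mu_h-\mu_h^{\overline\pi}\rangle\le\frac1K\sum_k\langle r_{k,h,j},\widehat\mu_h-\mu_h^{\pi^{r_k}}\rangle+7\sqrt{\iota/K}.$$
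Sum over the at most $H\iota$ pairs $(h,j)$. $\square$

## Appendix D: Technical Tools

**Lemma D.1 (Abbasi-Yadkori et al., 2011, Theorem 1 and Lemma 11).** *Let $\phi_i\in\mathbb R^d$ be predictable with $\|\phi_i\|_2\le1$, and let $s_i$ be adapted with conditional law $p_i$. Put $\Gamma_n=C^{-2}I+\sum_{i\le n}\phi_i\phi_i^\top$ and $\Xi_n(V)=\|\sum_{i\le n}\phi_i(V(s_i)-\mathbb E_{p_i}V)\|_{\Gamma_n^{-1}}$. For fixed $V$, with probability at least $1-\delta'$, for all $n$,*
$$\Xi_n(V)\le\|V\|_\infty\sqrt{d\log(1+nC^2)+2\log(1/\delta')}.$$
*Deterministically, $\sum_{i\le n}\min\{1,\|\phi_i\|^2_{\Gamma_{i-1}^{-1}}\}\le2d\log(1+nC^2)$.*

We also use the deterministic bound $\Xi_n(V)\le2\sqrt n\|V\|_\infty$. It follows from $\Phi\Gamma_n^{-1}\Phi^\top\preceq I$, where $\Phi$ has rows $\phi_i^\top$.

**Lemma D.2 (Exponential Weights; Cesa-Bianchi and Lugosi, 2006, Theorem 2.2).** *With $N$ experts, uniform initial weights, rate $\eta$ and gains in $[-B,B]$, the regret after $K$ rounds is at most $(\log N)/\eta+\eta KB^2/2$.*

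**Lemma D.3 (Varshamov–Gilbert and Fano; see Massart, 2007).** *For every $n$, there is $\mathcal C\subseteq\{\pm1\}^n$ with $\log|\mathcal C|\ge n/8$ and pairwise Hamming distances at least $n/4$. Suppose that, for every $\sigma\in\mathcal C$, an estimator recovers $\sigma$ from data with law $\mathbb P_\sigma$ with probability at least $q$. Then, for any law $\mathbb P_0$,*
$$q\log|\mathcal C|\le\max_\sigma\mathrm{KL}(\mathbb P_\sigma\|\mathbb P_0)+\log2 .$$
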